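# Identifiability from Traffic in Generic Linear Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The traffic of an event-triggered controller is usually computed from a model of the loop. This work asks whether the model is determined by the traffic. We consider linear state-feedback loops of order $n\ge2$ under continuous event-triggered control with a constant quadratic triggering condition. We assume that the plant eigenvalues are rationally independent and that some explicit nondegeneracy conditions hold. This covers almost every loop, also within the class of single-input loops with Tabuada's rule. We prove that, for almost every initial state, the first $3n^2+3n+1$ inter-event times, if known exactly and not forced by a timeout, determine the plant matrix, the feedback matrix $BK$, the triggering condition and the initial state. Uniqueness is up to a change of coordinates and holds among all such linear-quadratic loops of order at most $n$, generic or not. When the feedback and triggering matrices are unrestricted, $3n^2+2n-1$ events are necessary. Some assumption is needed: under input-error triggering, a stable and an unstable loop can generate identical traffic.

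## I. INTRODUCTION

In event-triggered control (ETC), a sensor transmits when the held sample has become too inaccurate [1]. The test may run continuously (CETC) or periodically (PETC) [2]. In both cases the transmission times depend on the plant, the controller and the state. They are also visible to anyone watching the network, even if the packets are encrypted.

Work on these times has two main strands. The first derives the traffic from a known loop. It includes asymptotic analyses of planar systems [3], [4], finite-state traffic models [5], and geometric-algebraic characterizations [6]. Gleizer and Mazo [7] regard the inter-event time as the output of a map on projective space, compare systems through their sets of output sequences, and show that the traffic can be chaotic. They speculate that chaos could benefit security. The second strand extracts information from the times. For a known plant, timing carries information about the state [8]. It can also signal that a model is wrong, after which a new one is learned from measured signals [9].

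The viewpoint of [7] raises a question that neither strand appears to have asked: *which loops have the same traffic?* General results do not settle it. Sontag [10] shows that $2r+1$ generic experiments separate all distinguishable members of an analytic family with $r$ parameters. This does not say which members are distinguishable, and consecutive events are not freely chosen experiments. Reconstruction from interspike intervals [11] recovers dynamics only up to a nonlinear change of coordinates. Identifiability theory for switched linear systems [12] relies on measured signals. Here no signal value is observed, and the triggering condition is itself unknown.

We answer the question for linear CETC with constant quadratic triggering, under the explicit and generic Assumption 1. The contributions are as follows.

1. Successive inter-event times that are not timeouts are algebraically independent functions of the initial state (Theorem 2).
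2. For almost every initial state, the first $3n^2+3n+1$ such times identify the loop among all loops of no higher order (Theorem 3). The leading term is optimal for unrestricted loops (Prop. 3).
3. For almost every loop with transversal events, PETC traffic locates the loop among nearby ones, with an error of the order of the checking period (Cor. 3).

We also give a common triggering rule, outside Assumption 1, for which the traffic does not even determine stability (Prop. 4 and Example 2).

The main tool is Ax's functional version of Schanuel's conjecture [13]. The idea of counting transcendence degrees to turn common zeros of exponential polynomials into common factors is taken from D'Aquino, Macintyre and Terzo [14, Lemma 5.1]. They treat two fixed exponential polynomials under Schanuel's conjecture, building on Ritt's factorization theory [15]. In our problem both polynomials change at each event, and no conjecture is needed.

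The paper proceeds as follows. §II collects the algebraic tools, and §III states the problem. §IV proves the independence of inter-event times, which §V turns into identifiability. Examples are in §VI and a discussion in §VII.

## II. Mathematical Preliminaries

Transposes are never conjugated. We write $a\circ b$ for the entrywise product of vectors and $D(a)$ for the diagonal matrix with diagonal $a$. Exponentials and scalar powers of vectors are entrywise. For an integer matrix $E$, the vector $X^E$ has entries $\prod_kX_k^{E_{jk}}$.

All fields contain $\mathbb C$. We denote by $\operatorname{td}(a/\mathbb L)$ the transcendence degree of $\mathbb L(a)$ over $\mathbb L$. A vector is *generic* if its entries are algebraically independent over $\mathbb C$.

### A. Functional transcendence

Let $\mathbb M$ be the field of meromorphic germs in the variable $x$ at a point of $\mathbb C^n$, and let $\overline{\mathbb M}$ be an algebraic closure.

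**Theorem 1** (Ax [13, Thm. 3]). *Let $g=(g_1,\dots,g_k)$ be holomorphic germs that are linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{td}(g,e^g/\mathbb C)\ge k+\operatorname{rank}(\partial g/\partial x)$.*

**Lemma 1.** *Under the same hypothesis, $\operatorname{td}(g,e^g/\mathbb C(x))\ge k$.*

*Proof.* Append $c_1x_1,\dots,c_nx_n$ to $g$, choosing the nonzero constants $c_j$ so that independence is preserved. Only countably many values of each are excluded. The rank is now $n$, so Theorem 1 gives transcendence degree at least $k+2n$. The $x_j$ and $e^{c_jx_j}$ account for at most $2n$. ∎

### B. Polynomials and polytopes

The Newton polytope $\operatorname{Newt}f$ of a Laurent polynomial is the convex hull of its exponents. We use three standard facts.

- **(F1)** If $X$ has $r$ entries and $\operatorname{td}(X/\mathbb L)=r-1$, the polynomials over $\mathbb L$ vanishing at $X$ are the multiples of one irreducible polynomial, *the equation of $X$ over $\mathbb L$*. If the entries are nonzero, the same holds for Laurent polynomials.
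- **(F2)** $\operatorname{Newt}(fg)=\operatorname{Newt}f+\operatorname{Newt}g$. A Minkowski summand of a simplex is a point or a homothetic simplex [16, Ch. 15].
- **(F3)** A quadratic polynomial whose homogenization has rank at least three is irreducible.

## III. Event-triggered loops and their traffic

A *loop of order $n$* consists of the system $\dot\xi=A\xi+F\hat\xi$, where $F=BK$ and $\hat\xi$ is the last sample, a timeout $\bar\tau>0$, and a real quadratic form
$$Q(\xi,x)=\xi^{\mathsf T}Q_{11}\xi+2\xi^{\mathsf T}Q_{12}x+x^{\mathsf T}Q_{22}x$$
on $\mathbb R^{2n}$. Put
$$M(s)=e^{As}+\int_0^se^{At}\,dt\,F,\qquad \phi_x(s)=Q(M(s)x,x).$$
Under CETC, the samples $x_i$ and the inter-event times $y_i$ obey
$$y_i=\min\bigl(\bar\tau,\ \inf\{s>0:\phi_{x_i}(s)>0\}\bigr),\qquad x_{i+1}=M(y_i)x_i. \tag{1}$$
This is the sample system of [7] with constant $Q$. Under PETC, $s$ is restricted to multiples of a checking period $h$. *Tabuada's rule* is $Q(\xi,x)=|\xi-x|^2-\sigma^2|\xi|^2$ with $0<\sigma<1$.

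Event $i$ of (1) is *triggered* if $0<y_i<\bar\tau$. In that case $\phi_{x_i}(y_i)=0$ and $\phi_{x_i}\not\equiv0$. It is *transversal* if, in addition, $\phi_{x_i}<0$ on $[0,y_i)$ and $\dot\phi_{x_i}(y_i)>0$.

### A. Modal coordinates

Suppose $A=UD(\lambda)U^{-1}$ is invertible, and set $C=-A^{-1}F$ and $H=I-C$. Then
$$M(s)x=Cx+U(e^{\lambda s}\circ z),\qquad z=U^{-1}Hx. \tag{2}$$
If $H$ is invertible, then $x=Wz$ with $W=H^{-1}U$. Define $P=W^{-1}U=U^{-1}HU$ and
$$\mathcal Q(\zeta,z)=Q(CWz+U\zeta,\,Wz)=\zeta^{\mathsf T}\Gamma\zeta+2\zeta^{\mathsf T}Rz+z^{\mathsf T}Sz,$$
where $\Gamma=(\gamma_{jk})=U^{\mathsf T}Q_{11}U$ and $S$ is symmetric. With $\Phi_z(q)=\mathcal Q(q\circ z,z)$ and $q_i=e^{\lambda y_i}$, we obtain
$$\phi_{x_i}(s)=\Phi_{z_i}(e^{\lambda s}),\qquad z_{i+1}=z_i+P(q_i\circ z_i-z_i). \tag{3}$$
In the coordinates $z$, the matrices $A$ and $A+F$ become $PD(\lambda)P^{-1}$ and $PD(\lambda)$. Hence $(\lambda,P,\Gamma,R,S)$ determines $(A,F,Q)$ up to coordinates.

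**Assumption 1.** The order is $n\ge2$, and:

- (a) $\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb Q$;
- (b) $F\ne0$, and $H$, $Q$, $Q_{11}$, $Q_{22}$ are nonsingular;
- (c) $S$ is nonsingular, $R$ has no zero row, $\Gamma$ has no zero entry, and $W^{\mathsf T}Q_{22}W$ has no zero diagonal entry;
- (d) there is no $\kappa\in\mathbb C^n$ with $\Phi_z(\kappa)=0$ for all $z$.

Item (a) makes $A$ invertible and diagonalizable. No item depends on the choice of $U$, and stability is not required. The next result is proved in the Appendix.

**Proposition 1.** *Fix $n\ge2$ and any positive number of inputs. Assumption 1 holds for almost every $(A,B,K,Q)$. For Tabuada's rule with any $\sigma\in(0,1)$, it holds for almost every $(A,B,K)$.*

### B. Problem statement

**Definition 1** (Equivalence). Two initialized loops of the same order are *equivalent* if, for some real invertible $T$ and some $c>0$,
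$$A'T=TA,\quad F'T=TF,\quad Q'(T\xi,Tx)=c\,Q(\xi,x),\quad x_0'=Tx_0. \tag{4}$$

Equivalent loops generate the same traffic until a timeout occurs. The equivalence class is therefore the most that triggered events can reveal.

**Problem Statement.** Decide whether the inter-event times of one trajectory determine the equivalence class of the loop, and how many are needed.

## IV. Qualitative analysis: independence of inter-event times

Assumption 1 is in force throughout this section. Given a sample, the vector $q$ of the next event lies on a *forward* hypersurface, and that of the previous event lies on a *backward* one. We show that an algebraic relation in the traffic would make a monomial map send the second into the first. Their Newton polytopes forbid this.

### A. The forward and backward hypersurfaces

Both lemmas below are proved in the Appendix.

**Lemma 2** (Forward). *Let $z\in\mathbb L^n$ be generic. Every monomial of degree at most two occurs in $\Phi_z$. For each $N\ge1$, the polynomial $\Phi_z(X^N)$ is irreducible over $\mathbb L$.*

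**Lemma 3** (Backward). *Let $\mathbb L$ be algebraically closed and let $z^+\in\mathbb L^n$ be generic. Let $q,z$ have nonzero entries in an extension of $\mathbb L$, with*
$$\Phi_z(q)=0,\qquad z^+=z+P(q\circ z-z),\qquad \operatorname{td}(z/\mathbb L)=n-1.$$
*Then $I+P(D(q)-I)$ is invertible and $\operatorname{td}(q/\mathbb L)=n-1$. The Newton polytope of the equation of $q$ over $\mathbb L$ has dimension $n$ and is not a simplex.*

### B. Algebraic independence

Regard $x_0$ as the variable of $\mathbb M$. Let $y_0,\dots,y_{m-1}$ be any holomorphic germs with $\phi_{x_i}(y_i)=0$, where $x_{i+1}=M(y_i)x_i$. Define
$$\mathbb K_{-1}=\mathbb C,\qquad \mathbb K_0=\mathbb C(x_0),\qquad \mathbb K_{i+1}=\mathbb K_i(y_i,q_i).$$
By (3), $z_i\in\mathbb K_i^n$.

**Theorem 2.** *Under Assumption 1, the following hold.*

1. *For $0\le i\le m$, the vector $z_i$ is generic, and no nonzero homogeneous polynomial over $\mathbb K_{i-1}$ vanishes at it.*
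2. *For $0\le i<m$, $\operatorname{td}(q_i/\mathbb K_i)=n-1$ and $y_i$ is transcendental over $\mathbb K_i(q_i)$.*

*In particular, $y_0,\dots,y_{m-1}$ are algebraically independent over $\mathbb C(x_0)$.*

*Proof.* We use induction. Item 1 is clear for $i=0$.

Suppose both items hold at $i$. The sample $x_{i+1}$ is an invertible affine function of $q_i$ over $\mathbb C(x_i)$. By Lemma 2, its equation over $\mathbb K_i$ is $Q(\cdot,x_i)$. This polynomial has the nonzero constant term $x_i^{\mathsf T}Q_{22}x_i$, so it divides no nonzero homogeneous polynomial. Moreover, $\operatorname{td}(x_{i+1},x_i/\mathbb C)=2n-1$, so the equation of this pair over $\mathbb C$ is $Q$. Since $Q$ involves its second argument, $x_{i+1}$ is generic. This proves item 1 at $i+1$.

It remains to prove item 2 at $i$, given item 1 up to $i$ and item 2 below $i$.

*Step 1: a failure produces a monomial solution.* By induction and Assumption 1(a), the $ni$ germs $\lambda_jy_k$ with $k<i$ are independent over $\mathbb Q$ modulo constants. Let $V$ be the sum of their $\mathbb Q$-span and $\mathbb C$. The sublattice
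$$\{a\in\mathbb Z^n:(a^{\mathsf T}\lambda)y_i\in V\}$$
is saturated. Choose a basis $a_1,\dots,a_n$ of $\mathbb Z^n$ such that $a_{\ell+1},\dots,a_n$ is a basis of this sublattice.

Since $\operatorname{td}(\mathbb K_i/\mathbb K_0)=ni$, Lemma 1 gives $\operatorname{td}(y_i,q_i/\mathbb K_i)\ge\ell$. If $\ell=n$, item 2 follows from the nontrivial relation $\Phi_{z_i}(q_i)=0$.

Suppose $\ell<n$. Then $y_i\in\mathbb K_i$. Put $t_b=e^{(a_b^{\mathsf T}\lambda)y_i}$ and $\rho_k=e^{\lambda y_k/N}$. For a suitable integer $N$, each $t_b$ with $b>\ell$ is a nonzero constant times a Laurent monomial in $\rho_0,\dots,\rho_{i-1}$. These are algebraic over $\mathbb K_i$. Hence $t_1,\dots,t_\ell$ are algebraically independent over $\mathbb K_i(\rho_0,\dots,\rho_{i-1})$.

The entries of $q_i$ are Laurent monomials in the $t_b$. We may therefore substitute $t_1=\dots=t_\ell=1$ in $\Phi_{z_i}(q_i)=0$, obtaining
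$$\Phi_{z_i}\bigl(\kappa\circ\rho_0^{E_0}\circ\dots\circ\rho_{i-1}^{E_{i-1}}\bigr)=0 \tag{5}$$
with $\kappa\in(\mathbb C\setminus\{0\})^n$ and integer matrices $E_k$.

*Step 2: no monomial solution exists.* Choose a relation (5) with the fewest nonzero $E_k$. Since $z_i$ is generic, Assumption 1(d) shows that some $E_k$ is nonzero. Take the least such $k$.

Let $\mathbb L$ be the algebraic closure of $\mathbb C(z_{k+1},\dots,z_i)$. By (3), it contains the entries of $\rho_l$ for $k<l<i$. The induction hypothesis gives
$$\operatorname{td}(z_j,\dots,z_i/\mathbb C)=n+(i-j)(n-1)\qquad(j\le i).$$
Thus $\operatorname{td}(z_k/\mathbb L)=n-1$, and Lemma 3 applies to $q_k$.

Replace $\rho_k$ in the left side of (5) by indeterminates $X$. The result is a Laurent polynomial $\Theta(X)$ over $\mathbb L$. It is nonzero, because $\Theta(1,\dots,1)\ne0$ by minimality. By Lemma 2, $\operatorname{Newt}\Theta$ is a simplex if $E_k$ is invertible. Otherwise it has dimension less than $n$.

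Let $\omega$ range over all vectors of $N$-th roots of unity, and write $\prod_\omega\Theta(\omega\circ X)=\tilde\Theta(X^N)$. Then $\tilde\Theta(q_k)=0$, and $\operatorname{Newt}\tilde\Theta$ is a dilate of $\operatorname{Newt}\Theta$. The equation of $q_k$ divides $\tilde\Theta$. By (F2), its polytope is a simplex or has dimension less than $n$. This contradicts Lemma 3. ∎

**Corollary 1.** *Any $n$ of the vectors $z_i$ are linearly independent. No nonzero quadratic form over $\overline{\mathbb M}$ vanishes at $n(n+1)/2$ of them.*

*Proof.* Impose the vanishing conditions on linear or quadratic forms in order of increasing index. Before $z_i$ is used, the solution space is defined over $\mathbb K_{i-1}$. If it is nonzero, its dimension drops by item 1 of Theorem 2. ∎

## V. Quantitative analysis: how many events identify the loop

From now on, $m=3n^2+3n+1$.

**Theorem 3.** *Let a loop of order $n$ satisfy Assumption 1. There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$ with the following property. If $x_0\notin\mathcal N$ and the first $m$ events from $x_0$ are triggered, then every initialized loop of order at most $n$ with the same first $m$ inter-event times is equivalent to the given one.*

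The second loop, which we call the *rival*, is arbitrary. It may depend on $x_0$, violate Assumption 1, and use its own timeout. We first treat rivals that depend analytically on $x_0$.

### A. Analytic families of rivals

**Definition 2** (Rival family). A *rival family* consists of real analytic maps
$$x_0\mapsto(y_0,\dots,y_{m-1}),\qquad x_0\mapsto(A',F',Q',\bar\tau',x_0')$$
on an open ball, where the primed loop has order $n'\le n$. With $x_{i+1}=M(y_i)x_i$ and $x'_{i+1}=M'(y_i)x_i'$, we require $\phi_{x_i}(y_i)=0$ for all $i$. For each $i$ we also require one of the following throughout the ball:

- $y_i=\bar\tau'$; or
- $\phi'_{x_i'}(y_i)=0$ and $\phi'_{x_i'}\not\equiv0$.

Pass to germs at a point near which the eigenvalues $\lambda_j'$ of $A'$ are analytic. Put $\lambda_0=\lambda'_0=0$ and $\delta=\operatorname{td}(\lambda'/\mathbb C)\le n$. Let $\Lambda\subset\mathbb M$ be the additive group generated by all $\lambda_j$ and $\lambda_j'$, and fix a basis $\mu=(\mu_1,\dots,\mu_r)$.

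A *field of definition* is an algebraically closed field $\mathbb L$ with $\mathbb K_0\subset\mathbb L\subset\overline{\mathbb M}$ that contains all data of the rival, after some change of coordinates and scaling of $Q'$ over $\overline{\mathbb M}$. Given one, set
$$\mathbb L_0=\mathbb L,\qquad \mathbb L_{i+1}=\overline{\mathbb L_i(y_i,e^{\mu y_i})},\qquad d_i=\operatorname{td}(\mathbb L_{i+1}/\mathbb L_i).$$
Step $i$ is *free* if $d_i=r$.

Let $\mathbb L_i[\Lambda]$ be the ring of finite formal sums $\sum c_\nu e^{\nu s}$ with $\nu\in\Lambda$ and $c_\nu\in\mathbb L_i$. It is a Laurent polynomial ring in $r$ variables, and $\phi_{x_i}$ is a nonzero element of it. Expanding the exponential of $s\begin{bmatrix}A'&F'\\0&0\end{bmatrix}$ shows that $x_i'$ has entries in $\mathbb L_i$ and that
$$\phi'_{x_i'}(s)=\sum_as^a\psi_a(s),\qquad \psi_a\in\mathbb L_i[\Lambda]. \tag{6}$$
All exponents in (6) have the form $\lambda_j'+\lambda_k'$ with $0\le j,k\le n'$.

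**Lemma 4.** *If $t=\operatorname{td}(\mathbb L/\mathbb K_0)$, then at most $t+\delta$ steps are not free.*

*Proof.* Let $\ell_i$ be the increase in $\mathbb Q$-dimension, modulo constants, when the entries of $\mu y_i$ are added to those of $\mu y_0,\dots,\mu y_{i-1}$.

If $\ell_i=r$, then $d_i\le\ell_i$, because $\phi_{x_i}(y_i)=0$. If $\ell_i<r$, then $y_i\in\mathbb C(\lambda',y_0,\dots,y_{i-1})\subset\mathbb L_i$. In that case $r-\ell_i$ independent monomials in $e^{\mu y_i}$ also lie in $\mathbb L_i$, so again $d_i\le\ell_i$. By Theorem 2, this second case occurs at most $\delta$ times.

Lemma 1 gives $t+\sum d_i\ge\sum\ell_i$. Hence $d_i<\ell_i$ occurs at most $t$ times. ∎

**Lemma 5.** *If step $i$ is free, then $n'=n$, and for some $l\in\{0,\dots,n\}$ and $c_i\ne0$,*
$$\{\lambda'_0,\dots,\lambda'_n\}=\{\lambda_0,\dots,\lambda_n\}-\lambda_l,\qquad \phi'_{x_i'}(s)=c_i\,e^{-2\lambda_ls}\phi_{x_i}(s).$$

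*Proof.* Write $\phi=\phi_{x_i}$. Freeness and $\phi(y_i)=0$ imply that $\operatorname{td}(e^{\mu y_i}/\mathbb L_i)=r-1$ and that $y_i$ is transcendental over $\mathbb L_i(e^{\mu y_i})$. In particular $y_i\ne\bar\tau'$. So every $\psi_a$ in (6) vanishes at $y_i$, and at least one of them, say $\psi$, is nonzero.

Let $\Lambda_0$ and $\Lambda'$ be the groups generated by the $\lambda_j$ and by the $\lambda_j'$, respectively. For some $N$, the group $\Lambda$ lies in a lattice $\frac1N\Lambda_0\oplus\Lambda_1$. By Lemma 2, $\phi$ is irreducible in the ring of that lattice. Units are monomials, so $\phi$ is also irreducible in $\mathbb L_i[\Lambda]$. By (F1), $\phi$ divides $\psi$.

In $\Lambda\otimes\mathbb R$, let $\Sigma=\operatorname{conv}(\lambda_0,\dots,\lambda_n)$ and $\Sigma'=\operatorname{conv}(\lambda'_0,\dots,\lambda'_{n'})$. We have $\operatorname{Newt}\phi=2\Sigma$ and $\operatorname{Newt}\psi\subset2\Sigma'$, so $\Sigma'$ contains a translate of $\Sigma$. Hence $n'=n=r$, and the $\lambda_j'$ with $j\ge1$ are independent over $\mathbb Q$. Thus $A'$ is invertible and diagonalizable, and (2) gives $\psi=\phi'_{x_i'}$.

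Let $k=[\Lambda:\Lambda']$. Each character $\chi$ of $\Lambda/\Lambda'$ defines a ring automorphism $e^{\nu s}\mapsto\chi(\nu)e^{\nu s}$ that fixes $\psi$. A character is determined by its values on the $\lambda_j$, and $1,e^{\lambda_1s},\dots,e^{\lambda_ns}$ all occur in $\phi$. The $k$ images of $\phi$ are therefore pairwise non-associate, so their product divides $\psi$.

It follows that $\Sigma'$ contains a translate of $k\Sigma$. Comparing volumes gives
$$k^n\,[\Lambda:\Lambda_0]\le k.$$
Since $n\ge2$, both indices equal one. Then $\Sigma'$ is a translate of $\Sigma$, and $\psi/\phi$ is a monomial. The translation is by some $-\lambda_l$, because $0$ is a vertex of $\Sigma'$. ∎

### B. Recovering the loop

Each free step fixes some parameters of the rival. This gives a smaller field of definition, and hence more free steps.

**Proposition 2.** *Under Assumption 1, every rival family satisfies (4) at some point of its ball, with a real invertible $T$ and a real $c\ne0$.*

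*Proof. Step 1: a free step exists.* Put $A'$ in Jordan form over $\overline{\mathbb M}$. An invertible polynomial in a Jordan block sends any given nonzero vector to a standard basis vector. We may thus assume that all entries of $x_0'$ are $0$ or $1$. Scale a nonzero entry of $Q'$, if there is one, to $1$. Counting $\lambda'$, $F'$, $Q'$ and $\bar\tau'$ gives a field of definition with
$$t\le\delta+n^2+(2n^2+n-1)+1.$$
Then $t+\delta\le3n^2+3n<m$, so some step is free.

By Lemma 5, $\lambda'$ is constant. Thus $\delta=0$, and Lemma 4 now gives at least $2n+1$ free steps. The index $l$ is the same for all of them, since $\lambda'$ determines it.

*Step 2: the spectra coincide.* Formula (2) applies to the rival and defines $U'$, $H'$, $z_i'$ and $\Gamma'=U'^{\mathsf T}Q'_{11}U'$.

Suppose $l\ne0$, and choose $j\notin\{0,l\}$. The rival has the nonzero eigenvalues $\lambda'_a=-\lambda_l$ and $\lambda'_b=\lambda_j-\lambda_l$. Compare the coefficients of $e^{2\lambda'_as}$, $e^{(\lambda'_a+\lambda'_b)s}$ and $e^{2\lambda'_bs}$ in Lemma 5. At every free step,
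$$\frac{(Rz_i)_j^2}{\gamma_{jj}\,z_i^{\mathsf T}Sz_i}=\frac{(\gamma'_{ab})^2}{\gamma'_{aa}\gamma'_{bb}}=:\beta\ne0.$$
Take free steps $i<i'$. Then $\beta\in\mathbb K_i\subset\mathbb K_{i'-1}$, and the form $(Rz)_j^2-\beta\gamma_{jj}z^{\mathsf T}Sz$ vanishes at $z_{i'}$. This form is nonzero because $\operatorname{rank}S\ge2$, contradicting Theorem 2.

Hence $l=0$, and we may order the eigenvalues so that $\lambda'=\lambda$. Call step $i$ *matched* if $\phi'_{x_i'}=c_i\phi_{x_i}$ with $c_i\ne0$. A step that is free for any field of definition is matched.

*Step 3: the triggering forms coincide.* We return to the original scaling of $Q'$. At a matched step,
$$\gamma'_{jk}(z_i')_j(z_i')_k=c_i\,\gamma_{jk}(z_i)_j(z_i)_k\ne0\quad\text{for all }j,k.$$
Using one such step, rescale the columns of $U'$ so that $\Gamma'=\Gamma$. Every matched step then has $z_i'=\alpha_iz_i$ with $\alpha_i^2=c_i$. By Corollary 1, these vectors span the whole space, so $H'$ is invertible.

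The rival is therefore described by $(\lambda,P',\Gamma,R',S')$, $z_0'$ and $\bar\tau'$. This gives a field of definition with
$$t\le2n^2+\tfrac12n(n+1)+n+1.$$
By Lemma 4, at least $n(n+3)/2$ steps are matched. At each of them, the remaining coefficients give $R'z_i=Rz_i$ and $z_i^{\mathsf T}S'z_i=z_i^{\mathsf T}Sz_i$. Corollary 1 yields $R'=R$ and $S'=S$.

*Step 4: the dynamics coincide.* Only $P'$, $z_0'$ and $\bar\tau'$ remain, so there is a field of definition with $t\le n^2+n+1$. Since $m\ge2t+2$, two consecutive steps $i$ and $i+1$ are free.

Put $v=z_{i+1}$, $Y=P'P^{-1}$ and $w=(I-Y)z_i$. By (3), $z'_{i+1}=\alpha_i(w+Yv)$. This vector is parallel to $v$, because step $i+1$ is matched.

Since step $i$ is free, the equation of $v$ over $\mathbb L_i$ is the quadratic $Q(Wv,x_i)$, whose constant term is nonzero. The $2\times2$ minors of $[\,v,\ w+Yv\,]$, viewed as polynomials in $v$, have degree at most two. They are thus scalar multiples of that equation. They vanish at $v=0$, so they vanish identically. Hence $w=0$ and $Y$ is scalar, which gives $Y=I$ and $P'=P$.

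Both loops now have the transition matrices $I+P(D(q_k)-I)$. These are invertible by Lemma 3, applied over $\overline{\mathbb C(z_{k+1})}$. Therefore $z_0'=\alpha_iz_0$, and (4) holds over $\overline{\mathbb M}$ with $T=\alpha_iW'W^{-1}$ and $c=\alpha_i^2$.

*Step 5: the equivalence is real.* The generic vector $x_0$ is cyclic for $A$, so
$$T=[\,x_0',\ A'x_0',\ \dots,\ A'^{\,n-1}x_0'\,]\,[\,x_0,\ Ax_0,\ \dots,\ A^{n-1}x_0\,]^{-1}.$$
Thus $T$, and then $c$, are real meromorphic germs. Evaluate them at a real point where they are defined and $c\det T\ne0$. ∎

*Proof of Theorem 3.* Fix $n'\le n$, a set $J\subset\{0,\dots,m-1\}$, and integers $a_i\ge0$ for $i\notin J$. Let $\mathcal Z$ be the set of real tuples $(x_0,y,A',F',Q',\bar\tau',x_0')$ such that:

- $\phi_{x_i}(y_i)=0$ for all $i$, and $y_i=\bar\tau'$ for $i\in J$;
- for $i\notin J$, $\phi'_{x_i'}(y_i)=0$ and the derivative of order $a_i$ of $\phi'_{x_i'}$ at $0$ is nonzero;
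- no real invertible $T$ and real $c\ne0$ satisfy (4).

The last condition is semialgebraic by the Tarski–Seidenberg theorem. Hence $\mathcal Z$ is semianalytic, and so it is a countable union of analytic submanifolds [17].

If the projection to $x_0$ were a submersion at a point of one of these submanifolds, a local analytic section would contradict Proposition 2. By Sard's theorem, the projection of $\mathcal Z$ is null. Let $\mathcal N$ be the union of these countably many projections.

For $x_0\notin\mathcal N$, any rival as in the theorem satisfies (4) with $c\ne0$. Then $\phi'_{x_0'}=c\,\phi_{x_0}$. Both functions are nonpositive on $(0,y_0)$ and not identically zero there, so $c>0$. ∎

In the terminology of [7], behavioral inclusion therefore forces linear equivalence.

**Corollary 2.** *Let a loop satisfy Assumption 1, and suppose its first $m$ events are triggered for a set of initial states of positive measure. If a loop of no higher order can generate all its traffic sequences, then the two triples $(A,F,Q)$ are related as in (4).*

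*Proof.* Apply Theorem 3 to one such initial state outside $\mathcal N$. ∎

### C. A lower bound, and periodic checking

Fix $\bar\tau$. On the open set of parameters $\theta$ whose first $k$ events are transversal, the map $\mathcal Y_k(\theta)=(y_0,\dots,y_{k-1})$ is analytic. Its rank is locally constant outside a null set.

**Proposition 3.** *Let $k<3n^2+2n-1$. For almost every $\theta=(A,F,Q,x_0)$ whose first $k$ events are transversal, there are inequivalent parameters arbitrarily close to $\theta$ with the same first $k$ inter-event times.*

*Proof.* Near a point of constant rank, the fiber of $\mathcal Y_k$ is a manifold of dimension at least $4n^2+2n-k>n^2+1$. An equivalence class is a smooth image of the $(n^2+1)$-dimensional set of pairs $(T,c)$. It cannot contain an open part of the fiber. ∎

**Corollary 3.** *Let $n\ge2$. Take $\theta=(A,B,K,Q,x_0)$, or $\theta=(A,B,K,\sigma,x_0)$ with Tabuada's rule. For almost every $\theta$ whose first $m$ events are transversal, there are a neighborhood $\mathcal V$ and constants $b,h_0>0$ with the following property. If $\theta'\in\mathcal V$, $h<h_0$, and the PETC implementations of $\theta$ and $\theta'$ have the same first $m$ inter-event times, then $\theta'$ is within $bh$ of a parameter equivalent to $\theta$.*

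*Proof.* The parameters at which the conclusion of Theorem 3 fails form a projection of a Borel set, which is Lebesgue measurable. This set is null by Proposition 1 and Fubini's theorem. Take $\theta$ outside it, with $\mathcal Y_m$ of constant rank nearby.

The fiber through $\theta$ consists of equivalent parameters. By the rank theorem, the distance from $\theta'$ to this fiber is $O(|\mathcal Y_m(\theta')-\mathcal Y_m(\theta)|)$.

Near a transversal event, the CETC time is Lipschitz in the state and the parameters, and the PETC time exceeds it by at most $h$. By induction over the $m$ events, the two implementations differ by $O(h)$, uniformly near $\theta$. Hence $|\mathcal Y_m(\theta')-\mathcal Y_m(\theta)|=O(h)$. ∎

## VI. Examples

**Example 1.** Change one entry of the plant in [7, Example 1], and use Tabuada's rule with
$$A=\begin{bmatrix}0&1\\-1&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}0&-6\end{bmatrix}.$$
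The eigenvalues $(3\pm\sqrt5)/2$ are rationally independent, the eigenvectors $(1,\lambda_j)$ are positive, and $C=-6e_1e_2^{\mathsf T}$. The matrix $R=U^{\mathsf T}((1-\sigma^2)C-I)W$ is invertible, and $\det S=(1-36\sigma^2)(\det W)^2$. So (a)–(c) hold for $\sigma\ne1/6$.

A failure of (d) would give $M=I+Z(A+F)$, with $Z$ a complex polynomial in $A$, such that $(M-I)^{\mathsf T}(M-I)=\sigma^2M^{\mathsf T}M$. Then $O=I-(\sigma^{-2}-1)(M-I)$ satisfies $O^{\mathsf T}O=\sigma^{-2}I$ and has the form
$$O=\begin{bmatrix}1-r_1&r_0-3r_1\\-r_0-3r_1&1-3r_0-10r_1\end{bmatrix}.$$
If $\det(\sigma O)=1$, then $r_0=r_1=0$ and $\sigma=1$. If $\det(\sigma O)=-1$, then $r_0=0$, $r_1=2/11$ and $\sigma^2=121/117$. Both contradict $\sigma<1$.

Both eigenvalues are positive, so all events from nonzero states are triggered when $\bar\tau$ is large. Thus, for each $\sigma\in(0,1)\setminus\{1/6\}$ and almost every initial state, 19 inter-event times identify this loop among all loops of order at most two.

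The spectral shift allowed by Lemma 5 does occur when Assumption 1 fails.

**Proposition 4.** *Consider a single-input loop with the input-error rule $|K(\xi-\hat\xi)|>\sigma|\xi|$. Suppose $v^{\mathsf T}A=\lambda v^{\mathsf T}$ with $v$ and $\lambda\ne0$ real, and $v^{\mathsf T}B\ne0$. Put*
$$L=\frac{\lambda v^{\mathsf T}}{v^{\mathsf T}B},\qquad A'=A-\lambda I-BL,\qquad K'=K+L.$$
*Give $(A',B,K')$ its own input-error rule, with the same $\sigma$ and $\bar\tau$. The two loops generate the same traffic from every initial state, under CETC and under PETC. They are not equivalent, since $A'+BK'=A+BK-\lambda I$.*

*Proof.* Starting from a sample $x$, we have $\dot\xi=A\xi+Bu$ with $u=Kx$. Define $\xi'=e^{-\lambda s}\xi$ and $u'=e^{-\lambda s}(u+L\xi)$. Since $LA=\lambda L$ and $LB=\lambda$, the signal $u'$ is constant and equals $K'x$. Also $\dot\xi'=A'\xi'+Bu'$ and $K'\xi'-u'=e^{-\lambda s}(K\xi-u)$.

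Hence $\phi'_x(s)=e^{-2\lambda s}\phi_x(s)$ and $M'(s)=e^{-\lambda s}M(s)$. Inter-event times do not depend on the magnitude of the sample, so the claim follows by induction. ∎

**Example 2.** With $B=(0,1)^{\mathsf T}$ and $\lambda=-3$, Proposition 4 pairs
$$A=\begin{bmatrix}0&1\\0&-3\end{bmatrix},\ K=\begin{bmatrix}-2&0\end{bmatrix}\qquad\text{with}\qquad A'=\begin{bmatrix}3&1\\0&3\end{bmatrix},\ K'=\begin{bmatrix}-2&-3\end{bmatrix}.$$
The closed-loop eigenvalues are $-1,-2$ and $2,1$, respectively. Under CETC the input error is at most $\sigma|\xi|$. For small $\sigma$, quadratic Lyapunov functions show that the first loop is exponentially stable, while every nonzero solution of the second diverges. Their traffic is identical.

## VII. DISCUSSION AND CONCLUSIONS

Under Assumption 1, exact CETC traffic without timeouts determines its loop of minimal order, for almost every initial state. The proof does not distinguish orderly from chaotic traffic, so chaos does not make such a loop ambiguous. The words "almost every" are needed. An initial state on one of the fixed lines studied in [7] generates constant traffic, which a scalar loop reproduces.

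The result has several limits.

- It does not cover rationally dependent eigenvalues, such as those of integrators or of the unmodified example in [7].
- It does not cover rivals of higher order, time-varying triggering matrices, or disturbances.
- It proves uniqueness but gives no reconstruction algorithm.
- For PETC the statement is only local, and the constant in Corollary 3 may be large.

Proposition 4 suggests a design problem. Input-error triggering can hide whether a loop is stable, whereas Tabuada's rule generically cannot. It would be useful to classify the quadratic rules that admit inequivalent loops with identical traffic.

## Appendix

### A. Proof of Proposition 1

For each nonzero $a\in\mathbb Z^n$, the product $\prod_\pi\sum_ja_j\lambda_{\pi(j)}$ over all permutations $\pi$ is a nonzero polynomial in the entries of $A$. So (a) fails only on a null set.

Now allow complex parameters, with $A$ having distinct nonzero eigenvalues. By Chevalley's theorem, conditions (b)–(d) define a constructible set. It suffices to show that this set has an interior point. It then contains a nonempty Zariski-open set, and hence almost every real parameter.

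Conditions (b) and (c) are open. Condition (d) is open wherever all $\gamma_{jj}\ne0$. Indeed, an offending $\kappa$ satisfies $\gamma_{jj}\kappa_j^2+2R_{jj}\kappa_j+S_{jj}=0$ for each $j$, so it stays locally bounded.

Take Tabuada's rule, $U=I$ and $C=\varepsilon e_2e_1^{\mathsf T}$ with small $\varepsilon\ne0$. Then $F=-AC$ has rank one, so it is realizable with any number of inputs. Here $\Gamma=(1-\sigma^2)I$, while $-R$, $S$ and $W$ are close to $I$. Thus (b) and (c) hold, except that $\Gamma$ is diagonal. Moreover,
$$\Phi_z(\kappa)=\sum_j\bigl((\kappa_j-1)^2-\sigma^2\kappa_j^2\bigr)z_j^2-2\sigma^2\varepsilon\kappa_2z_1z_2-\sigma^2\varepsilon^2z_1^2.$$
If the coefficient of $z_1z_2$ vanishes, that of $z_2^2$ equals one. So (d) holds. A small perturbation of $U$ makes all entries of $\Gamma=(1-\sigma^2)U^{\mathsf T}U$ nonzero and preserves the other conditions. This gives an interior point for both parameter families. ∎

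### B. Proof of Lemma 2

The coefficients of $\Phi_z$ are nonzero multiples of $\gamma_{jk}z_jz_k$, $z_j(Rz)_j$ and $z^{\mathsf T}Sz$. None vanishes, by (c) and genericity.

The homogenization of $\mathcal Q(\cdot,z)$ has determinant
$$\det\Gamma\cdot z^{\mathsf T}(S-R^{\mathsf T}\Gamma^{-1}R)z.$$
This is nonzero because $\Gamma$ and $\mathcal Q$ are nonsingular. By (F3), $\Phi_z$ is irreducible.

We may assume that $\mathbb L$ is algebraically closed. On the $k$-th coordinate axis, $\Phi_z$ has discriminant $4z_k^2\bigl((Rz)_k^2-\gamma_{kk}z^{\mathsf T}Sz\bigr)$, which is nonzero since $\operatorname{rank}S\ge2$. Hence $\Phi_z(X^N)$, of total degree $2N$, has $2N$ distinct roots on each axis.

Normalize its irreducible factors to equal one at the origin. Their restrictions to any axis are nonconstant and pairwise coprime. Multiplying $X_j$ by an $N$-th root of unity permutes the factors and preserves their restrictions to an axis $k\ne j$. It therefore fixes each factor.

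Every factor is thus a polynomial in $X^N$. Since $\Phi_z$ is irreducible, there is only one. ∎

### C. Proof of Lemma 3

Put $G=P^{-1}-I$, which is nonzero because $F\ne0$. Let $\eta=P^{-1}z^+$, $\zeta=q\circ z$ and $p=q^{-1}$. Then $\eta$ is generic, and
$$\eta=\zeta+Gz=(I+GD(p))\zeta,\qquad p_j=\frac{z_j}{(\eta-Gz)_j}. \tag{7}$$
The vector $z$ lies on the quadric $Q(U\eta,Wz)=0$. This quadric is irreducible by the determinant argument of Appendix B, since $Q_{22}$ and $Q$ are nonsingular. It is therefore the equation of $z$ over $\mathbb L$. Consequently, a polynomial over $\mathbb L$ that vanishes at $p$ also vanishes at the image under (7) of every point of the quadric where the denominators are nonzero.

*Two points on each axis.* Consider
$$Q(U\eta,tWe_j)=\eta^{\mathsf T}\Gamma\eta+2t\,\eta^{\mathsf T}U^{\mathsf T}Q_{12}We_j+t^2(W^{\mathsf T}Q_{22}W)_{jj}.$$
By (c) and $\operatorname{rank}\Gamma\ge2$, this polynomial in $t$ has two distinct nonzero roots.

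No denominator $\eta_k-tG_{kj}$ vanishes at a root. Otherwise $G_{kj}\ne0$, and substituting $t=\eta_k/G_{kj}$ would give an identity in the generic vector $\eta$. Setting $\eta=e_l$ with $l\ne k$ would then give $\gamma_{ll}=0$.

The map $t\mapsto t/(\eta_j-tG_{jj})$ is injective. We conclude:

$(\ast)$ *Every polynomial over $\mathbb L$ that vanishes at $p$ has two distinct zeros on each coordinate axis.*

*The equation of $p$.* Let $\Delta(X)=\det(I+GD(X))$. On each axis it is affine, with $\Delta(0)=1$. By $(\ast)$, $\Delta(p)\ne0$. Hence
$$I+P(D(q)-I)=P(I+GD(p))D(q)$$
is invertible. It follows that $\mathbb L(p)=\mathbb L(z)$, so $\operatorname{td}(q/\mathbb L)=n-1$.

Define
$$\Psi(X,\eta)=Q\bigl(\Delta(X)U\eta,\ WD(X)\operatorname{adj}(I+GD(X))\,\eta\bigr).$$
Row $j$ of the adjugate does not involve $X_j$, so $\Psi$ has degree at most two in each $X_j$. Also $\Psi(0,\eta)=\eta^{\mathsf T}\Gamma\eta\ne0$. For indeterminates $\zeta,z$, with entrywise division,
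$$\Psi(z/\zeta,\ \zeta+Gz)=\Delta(z/\zeta)^2\,\mathcal Q(\zeta,z). \tag{8}$$
In particular, $\Psi(p,\eta)=0$.

The equation of $p$ divides $\Psi(\cdot,\eta)$, so it is nonzero at the origin. By $(\ast)$, it has degree two on every axis. It therefore equals $\Psi(\cdot,\eta)$ up to a scalar.

Its Newton polytope lies in $[0,2]^n$ and has $0,2e_1,\dots,2e_n$ among its vertices. So it has dimension $n$, and it is a simplex only if $\Psi$ has total degree two in $X$. Passing from $p$ to $q$ merely reflects and translates the polytope.

*The total degree exceeds two.* Suppose it does not. Choose $j$ such that row $j$ of $G$ is nonzero. The coefficient of $X_j^2$ in $\Psi$ is then a nonzero quadratic form $g(\eta)$ that does not involve $X$.

Let $\Delta_j=\partial\Delta/\partial X_j$. Multiply (8) by $\zeta_j^2/z_j^2$ and set $\zeta_j=0$. On this hyperplane,
$$g(\zeta+Gz)=\Delta_j(z/\zeta)^2\,\mathcal Q(\zeta,z). \tag{9}$$
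The left side is a nonzero polynomial, because $(\zeta,z)\mapsto\zeta+Gz$ maps the hyperplane onto $\mathbb C^n$.

If $\Delta_j$ involved some $X_k$, the right side would have a pole along $\zeta_k=0$, since $\mathcal Q(0,z)=z^{\mathsf T}Sz\not\equiv0$. So $\Delta_j$ is a nonzero constant. As $n\ge2$, the coefficient $\det G$ of $X_1\cdots X_n$ in $\Delta$ vanishes.

Setting $\zeta=0$ in (9) now gives $\Delta_j^2\,z^{\mathsf T}Sz=g(Gz)$ with $G$ singular. Thus $S$ is singular, contradicting (c). ∎
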